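# Stable fixed points in marginal random GRUs: a polynomially large update gate is necessary, and sufficient in expectation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can, Krishnamurthy and Schwab found that the update gate can make a random gated recurrent unit (GRU) marginally stable. At infinite width, raising the gate's gain $a_z$ drives the spectral radius at fixed points down to one, but never below it. We ask whether this can be improved to true stability when $a_z$ grows with the width $N$. We study autonomous tanh GRUs with Gaussian weights, a constant reset gate, no activation bias and an unstable origin. If $a_z\le N^{1/3}/(\log N)^4$, we prove that with high probability every fixed point is unstable. If $a_z\ge CN\log N$, we prove that throughout the marginal region the expected number of linearly stable fixed points is exponential in $N$. These fixed points have the same mean-field order parameters as the unstable ones. They arise because the gate orders the neurons by speed, which reduces stability to the signs of a sequence of minors. The second result is a statement about the expectation only, and the range of $a_z$ between the two bounds remains open.

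**Keywords:** RNN, GRU, RMT, Kac–Rice formula, marginal stability

## 1. Introduction

A random recurrent network with strong, independent couplings has exponentially many fixed points on average (Wainrib and Touboul, 2013; Touboul, 2026). None of them is expected to be an attractor. At a typical fixed point the Jacobian has a positive fraction of unstable eigenvalues, and removing them all should be far too unlikely for an exponential number of trials to compensate.

Gating brings a network much closer to stability. For the GRU (Cho et al., 2014), Can et al. (2020) identified a *marginal region* of parameters in which the spectral radius at a fixed point exceeds one by only $e^{-\Theta(a_z)}$. They suggested that nonzero fixed points might therefore be observed in finite networks. Their analysis sends $N\to\infty$ first, and in that limit the update gate does not enter the stability criterion.

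Here we examine how far this picture extends, for a GRU with constant reset gate, no activation bias and an unstable origin. We first prove a lower bound. As long as $a_z\le N^{1/3}/(\log N)^4$, with high probability all fixed points have spectral radius at least $1+e^{-C(1+a_z)}$. Thus not even one exceptional fixed point improves on the predicted exponential scale.

We then show that the criterion cannot hold uniformly in $a_z$. Throughout the marginal region, a gain of order $N\log N$ makes the expected number of stable fixed points exponentially large. This needs no symmetry or structure in the couplings.

## 2. Prior work

The marginal region was derived by Can et al. (2020), using mean-field theory (MFT) and random matrix theory (RMT). Krishnamurthy et al. (2022) developed a continuous-time version. They also noted that the update gate drops out of the total count of fixed points.

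For networks without gates, the mean number of fixed points was studied by Wainrib and Touboul (2013), computed by Stubenrauch et al. (2022), and established rigorously by Touboul (2026). For isotropic random vector fields, Ben Arous et al. (2021) found exponentially many stable equilibria on average only when the gradient component is sufficiently strong. Lacroix-A-Chez-Toine and Fyodorov (2021) allowed a fixed distribution of relaxation rates, and Duthie (2018) observed numerically that variable response rates can stabilize finite random linear systems. We know of no earlier result giving exponentially many stable fixed points, even on average, in a smooth network with independent centered couplings of fixed strength.

Several ideas are borrowed. Fisher and Fuller (1958) proved that a matrix with positive leading principal minors can be stabilized by a diagonal scaling, and Lemma 4 is a quantitative version of their theorem. The second-moment formula in Lemma 7 appears, for real matrices, in Touboul (2026). That work also proves concentration of the log-determinant with failure probability $O(1/N)$, whereas we need superexponentially small failure probabilities. We use Girko's logarithmic potential, the standard distance-to-a-subspace method for small singular values, and a size-biased change of measure in the style of Doob. Two theorems are imported and stated where used: the tube-volume bound of Basu and Lerario (2021) and the spectral concentration theorem of Bandeira et al. (2023).

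Section 3 describes the network, and Section 4 states the results and explains the mechanism. The longer proofs are in the appendices.

## 3. Problem setup

We isolate the update gate by taking a constant reset gate $\sigma(b_r)$, no input, and activation bias $b_h=0$. Write the recurrent weights as $U_h=a_hG$ and $U_z=a_zG'$, where $G,G'$ are independent $N\times N$ matrices with i.i.d. $\mathcal N(0,1/N)$ entries. With $g=a_h\sigma(b_r)$ and update bias $b_z=\beta a_z$, the dynamics is

$$
z_t=\sigma\big(a_z(G'h_{t-1}+\beta)\big),\qquad h_t=z_t\odot h_{t-1}+(1-z_t)\odot\phi(gGh_{t-1}).
$$

Here $\phi=\tanh$ and $\sigma(x)=(1+e^{-x})^{-1}$. Throughout, $g>1$ and $\beta\in\mathbb R$ are fixed, while $a_z\geq 0$ may depend on $N$.

Fixed points solve $h=\phi(y)$, $y=gGh$, so they do not depend on the gate. Put

$$
s_i=g\phi'(y_i),\qquad \zeta=a_z(G'h+\beta),\qquad d_i=1-z_i=\sigma(-\zeta_i),
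$$

and let $S=\operatorname{diag}(s_i)$ and $D=\operatorname{diag}(d_i)$. The Jacobian at a fixed point is

$$
J=I-DA,\qquad A=I-K,\qquad K=SG.
$$

The fixed point is *stable* if the spectral radius satisfies $\rho(J)<1$.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\nu_r$ for the $r$-th smallest singular value. Given $y\ne0$, we always set $h=\phi(y)$ and

$$
\hat h=h/|h|,\qquad \Pi=I-\hat h\hat h^T,\qquad q=|h|^2/N,\qquad \bar s^2=N^{-1}\textstyle\sum_i s_i^2 .
$$

The symbol $\xi$ denotes a standard Gaussian. Positive constants $c,C$ are independent of $N$ and may change between lines, and $N$ is always large. An event holds *with high probability* (w.h.p.) if its probability tends to one. It holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cN\log N}$.

## 4. Stability theory for the GRU

### 4.1 Mean-field theory and the Kac–Rice formula

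The MFT describes nonzero fixed points by

$$
C_h=\mathbb E\,\phi(g\sqrt{C_h}\,\xi)^2,\qquad \rho_0^2=g^2\,\mathbb E\,\phi'(g\sqrt{C_h}\,\xi)^2,\qquad \alpha=\mathbb P(\sqrt{C_h}\,\xi+\beta<0).
$$

There is a unique solution $C_h>0$, because $\mathbb E\phi(g\sqrt x\,\xi)^2/x$ decreases strictly from $g^2$ to $0$. The Gaussian Poincaré inequality is strict for nonlinear functions and gives $\rho_0>1$. The criterion of Can et al. (2020) therefore classifies these fixed points as unstable.

Their marginal region is

$$
\alpha\rho_0^2<1. \tag{1}
$$

For each $g>1$ it contains all sufficiently large $\beta$. With zero biases it contains $2<a_h\le2\sqrt2$, since $\alpha=1/2$ and $\rho_0<g=a_h/2$.

To treat actual fixed points, let $\mathbb P_y$ be the law of $G$ conditioned on $gGh=y$. Under $\mathbb P_y$,

$$
G=\frac{yh^T}{g|h|^2}+\tilde G\,\Pi, \tag{2}
$$

where $\tilde G$ is unconditioned. In particular, the rows remain independent. For any Borel property $\mathcal P$ of $(y,G,G')$, the Kac–Rice formula reads

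$$
\mathbb E\,\#\{\text{nonzero fixed points with }\mathcal P\}=\int p(y)\,\mathbb E_y\big[|\det A|\,\mathbf 1_{\mathcal P}\big]\,dy,\qquad p(y)=\frac{e^{-|y|^2/(2g^2q)}}{(2\pi g^2q)^{N/2}}. \tag{3}
$$

See Azaïs and Wschebor (2009, Chapter 6). The hypotheses are verified for this field in Touboul (2026, Proposition 8).

### 4.2 A moderate *update* gate leaves every fixed point unstable

**Theorem 1 (Instability of all fixed points).** *Fix $g>1$ and $\beta$. There is a constant $C$ such that, if $a_z\le N^{1/3}/(\log N)^4$, then w.h.p. every fixed point satisfies*

$$
\rho(J)\ge1+e^{-C(1+a_z)} .
$$

The total weight in (3) is only exponential in $N$. The main step is to show that stability is less likely than any exponential.

**Proposition 2.** *Fix $g>1$ and $\delta\in(0,1)$. Let $0<|y|\le3g|h|$ and $1\le\Lambda\le N^{1/3}/(\log N)^{7/2}$. Let $d_i\in(0,1)$ be deterministic, with*

$$
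\sum_{i:\,d_i\ge e^{-\Lambda}}s_i^2\ge(1+\delta)N .
$$

*Then $\mathbb P_y\big(\|G\|\le3,\ \rho(J)<1+ce^{-\Lambda}\big)\le e^{-cN\log N}$, where $c=c(g,\delta)$.*

The proofs are in Appendix B. The case $\Lambda=1$ gives a restriction that holds at every gain.

**Corollary 3.** *Fix $g>1$, $\beta$ and $\delta>0$, and let $a_z$ be arbitrary. W.h.p. every stable fixed point satisfies $N^{-1}\sum_{i:\,z_i\le1/2}s_i^2<1+\delta$.*

For $a_z>0$, the mean-field value of the left side is $\alpha\rho_0^2$. So when $\alpha\rho_0^2>1$, no gain stabilizes fixed points with mean-field statistics.

### 4.3 A large *update* gate reduces stability to signs of minors

When $a_z$ is large, neurons with $\zeta_i<0$ have $d_i\approx1$, while the remaining neurons have widely separated rates. Label the fast neurons $1,\dots,f$, and order the rest by decreasing rate.

Let $A_k$ and $K_k$ be the leading $k\times k$ blocks of $A$ and $K$. Define the minors $\Delta_k=\det A_k$, with $\Delta_0=1$, and the *pivots* $\pi_k=\Delta_k/\Delta_{k-1}$. Let $v_k$ be the vector supported on $\{1,\dots,k\}$ that has $k$-th entry one and is annihilated by the first $k-1$ rows of $A$. Then $\pi_k=(Av_k)_k$.

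Let $\mathcal G_f$ be the event that the following hold:

- (a) $\|A\|\le N$;
- (b) $\Delta_k>0$ and $|v_k|\le N^3\pi_k$ for every $k$;
- (c) $\nu_1(\lambda-K_f)\ge|\lambda|/\sqrt N$ for every complex $\lambda$ with $|\lambda|\ge1$.

On this event set $H_k=N^8\pi_k$. Since $|v_k|\geq1$, we have $H_k\ge N^5$.

**Lemma 4 (Stabilization).** *Suppose $\mathcal G_f$ holds, $1\le 1/d_i\le1+1/N$ for $i\le f$, and $0<d_k\le d_{k-1}/H_k^2$ for $k>f$, with $d_0=1$. Then $\rho(J)<1$.*

*Proof.* Let $|\lambda|\ge1$ and $w=\lambda-1$, so that $\lambda-J=D(wD^{-1}+A)$. The leading $f\times f$ block $T$ of $wD^{-1}+A$ is within $2|\lambda|/N$ of $\lambda-K_f$. Hence $\|T^{-1}\|\le2\sqrt N$.

Let the first $f$ columns of $V$ be those of $T^{-1}$, padded with zeros, and let the others be $v_{f+1},\dots,v_N$. It suffices to show that

$$
Y=D^{1/2}(wD^{-1}+A)VD^{-1/2}
$$

is strictly diagonally dominant by columns.

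A column $k\le f$ has diagonal entry one. Its other nonzero entries lie in rows $i>f$ and have modulus at most $4N^{3/2}N^{-5(i-f)}$.

Now take $k>f$. For $a\in[0,1]$ we have $|w+a|\ge\max(a,|w|-a)\ge(|w|+a)/3$. Taking $a=d_k\pi_k$ gives $|Y_{kk}|\ge(|w|/d_k+\pi_k)/3$. Therefore

$$
\frac{|Y_{ik}|}{|Y_{kk}|}\le
\begin{cases}
3(d_k/d_i)^{1/2}|v_k|\le6N^{-5},& i<k,\\[2pt]
3(d_i/d_k)^{1/2}N|v_k|/\pi_k\le3N^{4-5(i-k)},& i>k.
\end{cases}
$$

In each column these ratios sum to $O(1/N)$. ∎

### 4.4 Emergence of stable fixed points

**Theorem 5 (Stable fixed points in expectation).** *Fix $g>1$ and $\beta$ in the marginal region (1). There are $c,C>0$ such that, for all large $N$ and all $a_z\ge CN\log N$,*

$$
\mathbb E\,\#\{\text{stable fixed points}\}\ge e^{cN}.
$$

*For each fixed $\delta'>0$, the bound still holds for large $N$ if we count only fixed points with $|q-C_h|\le\delta'$ and $|\bar s^2-\rho_0^2|\le\delta'$.*

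Requiring all minors to be positive has a cost in probability, which must be weighed against the factor $\det A$ in (3). The next proposition says that the determinant wins however slightly $\bar s^2$ exceeds one.

**Proposition 6.** *For $g>1$ and $\delta\in(0,1)$ there is $c_*=c_*(g,\delta)>0$ with the following property. Fix any $L>1$, and suppose that*

$$
L^{-1}\le|y_i|\le L\ \text{ for all } i,\qquad \sum_{i\le N}s_i^2\ge(1+\delta)N,\qquad \sum_{i\le f}s_i^2\le(1-\delta)N .
$$

*Then $\mathbb E_y[\Delta_N\mathbf 1_{\mathcal G_f}]\ge e^{c_*N}$ for $N\ge N_0(g,\delta,L)$.*

The idea is easiest to see without the mean in (2). Each pivot then has conditional mean one, so the minors form a martingale. Discarding negative pivots can only increase their expected product, because $\mathbb E(\pi_k)_+\ge\mathbb E\pi_k=1$. If the conditional variances were almost all small, the determinant could not grow exponentially. It does grow when $\bar s^2>1$, so the total gain is exponential.

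Conditioning on a fixed point adds a drift to the pivots. The drift is governed by the alignment of $v_k$ with $h$, and we show that this alignment vanishes even after biasing toward positive pivots. Appendix C proves the proposition, and Appendix D deduces the theorem.

## 5. Discussion: limitations and future directions

In the marginal region, the limits $N\to\infty$ and $a_z\to\infty$ lead to different pictures of phase space. The gate never moves a fixed point, but at sufficiently large gain it changes which fixed points attract. Corollary 3 shows that, apart from its boundary, the marginal region is exactly where this can occur at mean-field statistics, outside an event of vanishing probability.

We have not located the transition between $N^{1/3}/(\log N)^4$ and $N\log N$. We conjecture that it occurs at $a_z$ of order $N$, where consecutive rates first differ by a constant factor. Theorem 5 also does not show that a typical network has a stable fixed point, and neither theorem treats a fluctuating reset gate. Finally, the stable fixed points we construct contain neurons that relax over times exponential in $a_z$. The result marks a limit of the spectral theory and is not a proposal for initialization.

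## Appendix A. Concentration of regularized determinants

For $k\le l\le N$ and $\mu_1,\dots,\mu_k\in\mathbb C$, let $X$ be the $k\times l$ matrix with entries $\mu_i\delta_{ij}-G_{ij}$. Set $\eta=N^{-1/3}$ and $R=N^{2/3}\log N$, and define

$$
\Gamma=\det XX^*,\qquad F=F_\eta=\log\det(XX^*+\eta^2),
$$

$$
M=\int_0^\infty\prod_{i\le k}(|\mu_i|^2+t)\,\gamma_{l-k}(dt),\qquad \gamma_j(dt)=\frac{(Nt)^j}{j!}\,Ne^{-Nt}\,dt .
$$

**Lemma 7.** *Suppose $0<|y|\le N|h|$. Under $\mathbb P_y$, w.o.p. and uniformly in the parameters,*

$$
|F-\log M|\le R,\qquad 0\le F-\log\Gamma\le R+2\sum_{r\le \min(R,k)}\log_+\frac1{\nu_r(X)} .
$$

*Proof.* First let $G$ be unconditioned. Expand $\Gamma$ by Cauchy–Binet and by linearity in each row. Cross terms vanish by the sign symmetry of the rows. A set of $j$ random rows contributes

$$
N^{-j}\frac{(l-k+j)!}{(l-k)!}=\int t^j\gamma_{l-k}(dt).
$$

Hence $\mathbb E\Gamma=M$.

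The same formula, together with $|\mu_i|^2+t\ge t$, shows that deleting $j$ rows multiplies this expectation by at most $N^j/j!$. Expanding in principal minors gives, for every value of $\eta$,

$$
M\le\mathbb Ee^{F_\eta}\le M\sum_j\frac{(N\eta)^{2j}}{j!^2}\le Me^{2N\eta}.
$$

View $F$ as a function of the standard Gaussians $\sqrt N G_{ij}$, and put $\chi=\sum_r\eta^2/(\nu_r^2+\eta^2)$. Then

$$
|\nabla F|^2\le\min\{\eta^{-2},\ 4\chi/N^{1/3}\}.
$$

The first bound gives $0\le\log\mathbb Ee^F-\mathbb EF\le\eta^{-2}/2$. Consequently

$$
|\mathbb EF-\log M|\le2N^{2/3},\qquad \mathbb E\chi\le\mathbb E(F_{2\eta}-F_\eta)\le5N^{2/3}.
$$

The function $\sqrt\chi$ is $N^{-1/6}$-Lipschitz, so Gaussian concentration yields $\mathbb E\exp(N^{1/3}\chi/8)\le e^{CN}$.

The Maurey–Pisier inequality (Pisier, 1986) states that $\mathbb Ee^{\theta(F-\mathbb EF)}\le\mathbb Ee^{\pi^2\theta^2|\nabla F|^2/8}$. For $\theta=\pm N^{1/3}/7$, the right side is at most $e^{CN}$. By Markov's inequality, w.o.p. $|F-\log M|\le R/2$ and $\chi\le R/4$.

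By (2), conditioning is a rank-one perturbation, whose norm is w.o.p. at most $2N$. It changes $\chi$ by $O(1)$, by interlacing. After a rotation, it changes only one row of $[X,\eta I]$, and that row is at distance at least $\eta$ from the span of the others. So it changes $F$ by at most $2\log(1+2N/\eta)$.

Finally, the singular values that are at least $\eta$ contribute at most $2\chi\le R$ to $F-\log\Gamma$. At most $2\chi$ singular values are smaller, and each contributes at most $2\log(1/\nu_r)$. ∎

For $k=l$ and $\mu_i=1/s_i$, we have $\Delta_k^2=\Gamma\prod_{i\le k} s_i^2$. Expanding the product also gives

$$
1\le M\prod_{i\le k}s_i^2=\int_0^\infty Ne^{-Nt}\prod_{i\le k}(1+ts_i^2)\,dt\le\sum_{j=0}^k\Big(\frac1N\sum_{i\le k}s_i^2\Big)^j. \tag{4}
$$

## Appendix B. GRU: proof of Theorem 1

Take $k=l=N$ and $\mu_i(w)=(1+w/d_i)/s_i$, and write $X(w)$, $\Gamma(w)$, $M(w)$ accordingly. With $B=DA$,

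$$
DS\,X(w)=B+w=1+w-J .
$$

If $J$ has no eigenvalue near $1+w$, then $\log\Gamma$ is harmonic near $w$. We will contradict this by comparing it with $\log M$. At a single point the comparison can fail with merely exponential probability, through one tiny singular value. We therefore show that such failures cannot occur at many points at once.

In Sections B.1 and B.2 we assume the hypotheses of Proposition 2 and set $n=\lceil N^{1/3}\rceil$.

### B.1 Small singular values

**Lemma 8.** *For each fixed $w$, w.o.p. $\nu_r(X(w))\ge\exp\big(-(1+N/r^2)\log^2N\big)$ for all $r>n$.*

*Proof.* If $\nu_r\le\epsilon$, then some $r\times N$ matrix $Y$ with orthonormal rows has $\|YX\|\le\epsilon$. Choose $r$ columns $I$ that maximize $|\det Y_I|$. By Cramer's rule, the entries of $Y_I^{-1}Y$ have modulus at most one, so $\|Y_I^{-1}\|\le N$. Thus each row of $X$ in $I$ lies within $N\epsilon$ of the span of the rows outside $I$.

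Fix $I$ and condition on those outside rows. Let $P$ project onto an $r$-dimensional subspace orthogonal to their span. The real matrix $\operatorname{Re}P$ has trace $r$, rank at most $2r$, and spectrum in $[0,1]$. So at least $r/2$ of its eigenvalues are at least $1/4$.

Intersect the corresponding eigenspace with $h^\perp$. For each row in $I$, this confines at least $r/4$ independent Gaussians of variance $1/N$ to intervals of length $4N\epsilon$. Hence, for $\epsilon\le N^{-3}$,

$$
\mathbb P_y(\nu_r\le\epsilon)\le N^r(N^3\epsilon)^{r^2/4}.
$$

Substitute the stated threshold and sum over $r$. ∎

**Lemma 9.** *Let $\mathcal W$ consist of at most $2N^2$ points in the upper half of the unit disc. Suppose these points and their conjugates are pairwise at distance at least $e^{-\Lambda}N^{-4}$. W.o.p., if $\|G\|\le3$, then for every $r\le n$ fewer than $2\lceil n/r\rceil$ points $w\in\mathcal W$ satisfy*

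$$
\nu_r(X(w))\le\epsilon_r:=\exp\big(-N^{2/3}(\log N)^2/r\big).
$$

*Proof.* Put $m=\lceil n/r\rceil$ and $\epsilon=\epsilon_r$, and suppose there are $2m$ such points. Adding their conjugates gives $4m$ points $w_j$. For each there is an $r$-dimensional subspace $E_j$ on which $|X(w_j)x|\le\epsilon|x|$. Choose conjugate subspaces for conjugate points.

*The subspaces are quantitatively independent.* Consider the Lagrange polynomials

$$
\mathcal L_j=\prod_{i\ne j}\frac{B+w_i}{w_i-w_j},
$$

and let $\Theta=\exp(Cm(\Lambda+\log N))$. For large $C$, telescoping gives

$$
\|\mathcal L_j\|\le\Theta,\qquad |\mathcal L_jx_i-\delta_{ij}x_i|\le\Theta\epsilon|x_i|\quad(x_i\in E_i).
$$

Since $\log\Theta=O(N^{2/3}/r)$, we have $\Theta=\epsilon^{-o(1)}$. Applying each $\mathcal L_j$ to $\sum_i x_i$ therefore yields

$$
\sum_j|x_j|\le\Theta^2\Big|\sum_jx_j\Big|. \tag{5}
$$

*The matrix is close to an algebraic set.* Split the original $2m$ points into two groups of $m$. For each group, take the sum of its subspaces and their conjugates. By (5), $\hat h$ is at distance at least $\Theta^{-2}/4$ from one of these two sums, say $E$.

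Define a linear map $\Xi$ to equal $X(w_j)$ on each $E_j\subset E$, and to vanish on $h$ and on $(E+\mathbb Ch)^\perp$. It commutes with conjugation, so it is real. Its Frobenius norm is at most $5\sqrt N\Theta^4\epsilon\le\sqrt\epsilon$. Moreover, $G+\Xi$ belongs to

$$
Z=\{G:\ gGh=y,\ \ \dim\ker(B+w_j)\ge r\text{ at the }m\text{ points of this group}\}.
$$

This set is cut out by polynomials of degree at most $N$, inside an affine space of dimension $N(N-1)$.

*Its codimension is at least $mr^2$.* It suffices to count complex dimensions, and we may use $B$ as the variable. The vector $Bh=D(h-Sy/g)$ is prescribed and real. Tuples of $m$ independent $r$-dimensional spaces of eigenvectors form a family of dimension $mr(N-r)$. There are two cases.

- If $h$ lies outside their sum, then $B$ has $N(N-mr-1)$ free parameters.
- If $h$ lies in their sum, then so does $Bh$. These two vectors are independent, because the $w_j$ are not real. Containing both imposes $2(N-mr)\ge N$ conditions on the tuple, and $B$ has at most $N(N-mr)$ free parameters.

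In both cases the total dimension is at most $N(N-1)-mr^2$.

*Its neighborhood has small probability.* We use Basu and Lerario (2021, Theorem 1.1). Let a real algebraic subset of $\mathbb R^a$ have dimension at most $a-b$ and be defined by polynomials of degree at most $N$. Then a uniform point in a ball of radius $\varrho$ lies within $t$ of that set with probability at most $4e(4aNt/\varrho)^b$, provided $t\le\varrho/((4N+1)a)$.

The law $\mathbb P_y$ is a mixture of uniform laws on balls, with $a=N(N-1)$ and $N\varrho^2\sim\chi^2_{a+2}$. In particular, $\varrho\ge1$ except with probability $e^{-cN^2}$. Thus

$$
\mathbb P_y\big(\operatorname{dist}(G,Z)\le\sqrt\epsilon\big)\le4e(4N^3\sqrt\epsilon)^{mr^2}+e^{-cN^2}\le e^{-cN\log^2N}.
$$

Sum over $r$ and over the at most $(2N^2)^m$ choices of the group. ∎

### B.2 Proof of Proposition 2

*Choice of scale.* Let $I=\{i:d_i\ge e^{-\Lambda},\ s_i^2\ge\delta/4\}$. Let $I'$ consist of its $\lfloor\delta N/(4g^2)\rfloor$ members with the smallest $d_i$. Then

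$$
\sum_{i\in I\setminus I'}s_i^2\ge(1+\delta/2)N.
$$

By pigeonhole, there are $d\in[e^{-\Lambda},1]$ and $I''\subset I'$ such that $|I''|\ge cN/\Lambda$ and $d_i\in[d,ed]$ on $I''$. All indices in $I\setminus I'$ have $d_i\ge d$.

Define

$$
\Psi(w,t)=\sum_i\log(|\mu_i(w)|^2+t)-Nt,
$$

and choose $\theta=\theta(g,\delta)$ small. If $|w|\le10\theta d$ and $0<t\le\theta$, then

$$
\partial_t\Psi\ge\frac{(1+\delta/2)N}{(1+10\theta)^2+\theta g^2}-N>0 .
$$

Also $\partial_t\Psi\le N/t-N$. So the maximum over $t$ is attained in $[\theta,1]$, and $\log M(w)=\max_t\Psi(w,t)+O(\log N)$.

*Choice of test points.* For $j=1,\dots,N$, take the center $w_j=\theta d(3+3\mathrm i+jN^{-3})$, together with the $N$ points $w_j+\theta de^{2\pi\mathrm ik/N}$ on a circle around it. Apply Lemmas 7–9 to all these points.

At most $2n^2<N$ points are exceptional in Lemma 9. Hence, for some $j$, neither the center nor any point on its circle is exceptional. At each of these $N+1$ points,

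$$
\sum_{r\le R}\log_+\frac1{\nu_r}\le\log^2N\Big(\sum_{r\le n}\frac{N^{2/3}}r+\sum_{n<r\le R}\Big(1+\frac N{r^2}\Big)\Big).
$$

It follows that

$$
\log\Gamma(w)=\max_t\Psi(w,t)+O(N^{2/3}\log^3N). \tag{6}
$$

*Comparison of means.* Define the *excess* of a function as its average over the $N$ circle points minus its value at $w_j$. Suppose $\Gamma$ has no zero in the disc $|w-w_j|\le2\theta d$. Then $\log\Gamma$ is harmonic there, and its angular derivative on the circle is $O(N)$. Its excess is therefore $O(1)$.

Let $t_*$ maximize $\Psi(w_j,\cdot)$. The excess of $\max_t\Psi$ is at least that of $\Psi(\cdot,t_*)$. Each summand of the latter has bounded angular derivative, so replacing the discrete average by the continuous one costs $O(1)$ in total.

Each summand is subharmonic, since $\log(|\mu|^2+t_*)$ has Laplacian $4t_*/(|\mu|^2+t_*)^2$ in $\mu$. For $i\in I''$, the variable $\mu_i$ runs over a circle of radius at least $\theta/(eg)$ in a bounded region. Each such summand contributes at least $c$.

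The total excess is thus at least $cN/\Lambda-O(1)\ge c'N^{2/3}(\log N)^{7/2}$, which contradicts (6). So $\Gamma$ has a zero in the disc, and $J$ has an eigenvalue with real part at least $1+\theta d$. ∎

### B.3 Passing to all fixed points

Let $\Omega$ be the event that the following hold:

- $\|G\|,\|G'\|\le3$;
- $\nu_1(I-gG)\ge N^{-2}$;
- $gG$ has an eigenvalue with real part at least $(1+g)/2$.

It holds w.h.p., by the standard Gaussian norm bound, Sankar et al. (2006), and the circular law.

At the origin, $D=\sigma(-\beta a_z)I$. So on $\Omega$ the origin satisfies the bound of Theorem 1, for every $a_z$.

At any other fixed point,

$$
N^{-2}|y|\le|gG(\phi(y)-y)|\le g|y|^3.
$$

Thus $N^{-2}\le|y|\le3g|h|\le3g\sqrt N$. Since $p(y)\le(N/|y|^2)^{N/2}$, the integral of $p$ over this region is at most $C^N$. Also $|\det A|\le(1+3g)^N$.

By (3), a property that has conditional probability at most $e^{-cN\log N}$ on $\Omega$ therefore holds, w.h.p., at no fixed point. Given $G'$, the rates $d_i$ are deterministic functions of $y$. Hence the conclusion of Proposition 2 holds w.h.p. at all fixed points that satisfy its hypothesis. Taking $\Lambda=1$ proves Corollary 3.

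It remains to verify the hypothesis for Theorem 1. We first exclude fixed points with $\bar s^2\le1+\delta$, for small $\delta$. Since $\bar s^2\ge g^2(1-2q)$, these have $q\ge q_0(g)>0$. By compactness and $\rho_0>1$, there is $\delta_0>0$ such that every $x\in[q_0,1]$ satisfies

$$
|\mathbb E\phi(g\sqrt x\,\xi)^2-x|\ge2\delta_0\qquad\text{or}\qquad g^2\,\mathbb E\phi'(g\sqrt x\,\xi)^2\ge1+2\delta_0 .
$$

On the shell $x-1/N<q\le x$, the function $p$ is at most a constant times the $\mathcal N(0,g^2xI)$ density. Hoeffding's inequality, summed over the shells, gives

$$
\int_{\bar s^2\le1+\delta}p(y)\,dy\le e^{-c_0N},
$$

with $c_0$ independent of sufficiently small $\delta$.

On this set, Lemma 7 and (4) give $\mathbb E_y[|\det A|\mathbf 1_\Omega]\le e^{\delta N/2+o(N)}$. Choose $\delta<c_0$. Then (3) shows that w.h.p. every nonzero fixed point has $\bar s^2>1+\delta$.

Finally, on $\Omega$ at most $9N/b^2$ indices have $(G'h)_i>b$. For a large constant $b$, they contribute at most $\delta N/2$ to $\sum_i s_i^2$. All other indices have $d_i\ge e^{-\Lambda}$, with $\Lambda=1+(b+|\beta|)a_z$. Proposition 2, applied with $\delta/2$, completes the proof of Theorem 1. ∎

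## Appendix C. Positive minors: proof of Proposition 6

In this appendix, constants may depend on $g,\delta,L$. Dependence on a small parameter $\varepsilon<\delta/2$, chosen last, is shown by a subscript. The assumptions on $y$ give

$$
c\le s_i\le g,\qquad |h_i|\ge c,\qquad 0\le\frac{\phi'(y_i)y_i}{h_i}=\frac{2y_i}{\sinh2y_i}\le1-c . \tag{7}
$$

Let $k_0$ be the last $k$ with $\sum_{i\le k}s_i^2\le(1-\varepsilon)N$. Let $k_1$ be the first $k$ with $\sum_{i\le k}s_i^2\ge(1+\varepsilon)N$, and put $k_2=k_1+\lceil\varepsilon N\rceil$. For small $\varepsilon$,

$$
\max(f,cN)\le k_0<k_2<N,\qquad k_2-k_0\le C\varepsilon N .
$$

### C.1 The first rows

**Lemma 10.** *W.h.p. under $\mathbb P_y$, we have $\nu_1(\lambda-K_k)\ge c_\varepsilon|\lambda|$ for all $k\le k_0$ and all $|\lambda|\ge1$.*

*Proof.* We use Bandeira et al. (2023, Theorem 2.1). Let $Y=Y_0+\sum_a\xi_aY_a$ be self-adjoint of dimension $n$, with independent standard Gaussians $\xi_a$. Let $Y_{\rm free}$ be obtained by replacing the $\xi_a$ with free semicircular variables. With probability at least $1-e^{-t^2}$, the spectrum of $Y$ lies within

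$$
C\big((uv)^{1/2}(\log n)^{3/4}+vt\big)
$$

of the spectrum of $Y_{\rm free}$. Here $u^2=\|\sum_a Y_a^2\|$, and $v^2$ is the norm of the covariance matrix of the entries.

For the Hermitian dilation of $\lambda-K_k$, we have $u\le C$ and $v\le C/\sqrt N$. Take $t=N^{1/4}$, and take a union bound over $k$ and a finite net of $\lambda$. Large $\lambda$ are covered by the bound $\|K\|\le C$, which holds w.h.p. It therefore suffices to bound the inverse of the free model of $\lambda-K_k$.

Write $K_k=\bar K+S_k\hat G$. The rows of $\hat G$ are independent and centered, with covariance $\Pi_k/N$, where $\Pi_k$ is the leading block of $\Pi$. By (2) and (7), $\bar K$ has rank at most one, norm at most one, and trace in $[0,1-c]$. Thus

$$
W:=(\lambda-\bar K)^{-1}S_k=\lambda^{-1}\Big(I+\frac{\bar K}{\lambda-\operatorname{tr}\bar K}\Big)S_k
$$

satisfies $\|W\|\le C$ and $\varrho^2:=\operatorname{tr}(W^*W)/N\le1-\varepsilon/2$.

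Write $W\hat G=\sum_a\xi_aB_a$. Represent the semicircular variables as $\ell_a+\ell_a^*$, where $\ell_a^*\ell_b=\delta_{ab}$. The free model is $(\lambda-\bar K)(1-\mathcal A-\mathcal B)$, with

$$
\mathcal A=\sum_a B_a\otimes\ell_a,\qquad \mathcal B=\sum_a B_a\otimes\ell_a^*.
$$

For any deterministic matrix $U$,

$$
\mathbb E\hat G^TU\hat G=\frac{\operatorname{tr}U}N\Pi_k,\qquad \mathbb E\hat GU\hat G^T=\frac{\operatorname{tr}(U\Pi_k)}NI,\qquad \mathbb E\hat GU\hat G=\frac{U^T\Pi_k}N .
$$

These identities give, respectively, $\|\mathcal A\|\le\varrho$, $\|\mathcal B^j\|\le C\varrho^{j-1}$ and $\|\mathcal B\mathcal A\|\le C/N$. Hence

$$
1-\mathcal A-\mathcal B=(1-\mathcal B)(1-\mathcal A)-\mathcal B\mathcal A
$$

has an inverse of norm at most $C_\varepsilon$. ∎

On the event of Lemma 10, condition (c) holds. For $k\le k_0$, the polynomial $\det(\lambda-K_k)$ has no zero on $[1,\infty)$, so $\Delta_k>0$. Also $v_k=\pi_kA_k^{-1}e_k$, so (b) holds for these $k$. Lemma 7 and (4) show that w.h.p. $|\log\Delta_{k_0}|\le N^{3/4}$.

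Let $\mathcal E_0$ be the event that all these statements hold and that the first $k_0$ rows of $A$ form a matrix of norm at most $C$. This event depends only on those rows, and $\mathbb P_y(\mathcal E_0)\to1$.

### C.2 Biasing the remaining rows

Let $P_{k,l}$ be the orthogonal projection onto the vectors that are supported on $\{1,\dots,l\}$ and annihilated by the first $k$ rows of $A$. The *alignment*

$$
x(k,l)=|P_{k,l}\hat h|^2
$$

is nonincreasing in $k$ and nondecreasing in $l$.

By (7), each entry of $Ah=h-\phi'(y)\odot y$ has modulus at least $c$. On $\mathcal E_0$, the vector $\hat h$ is therefore at distance at least $c$ from the kernel of the first $k_0$ rows. Thus

$$
x(k,l)\le1-c\qquad(k\ge k_0). \tag{8}
$$

For $k>k_0$, conditionally on the earlier rows, (2) gives

$$
\pi_k=1+\omega_k(\xi-b_k),\qquad \omega_k=\frac{s_k|\Pi v_k|}{\sqrt N},\qquad |b_k|=\frac{|y_k|}{g\sqrt q}\sqrt{\frac{x(k-1,k)}{1-x(k-1,k)}}\le C. \tag{9}
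$$

Let $m_k$ be the conditional mean of $(\pi_k)_+$. Then $m_k\ge c(1+\omega_k)$, while the conditional mean of $\pi_k^2$ is at most $C(1+\omega_k)^2$.

Define a probability law $\mathbb Q$ as follows. Draw the first $k_0$ rows from $\mathbb P_y$ conditioned on $\mathcal E_0$. Draw each later row with conditional density $(\pi_k)_+/m_k$ relative to $\mathbb P_y$. All minors are positive under $\mathbb Q$, and

$$
\mathbb E_y[\Delta_N\mathbf 1_{\mathcal G_f}]\ge\mathbb P_y(\mathcal E_0)\;\mathbb E_{\mathbb Q}\Big[\Delta_{k_0}\prod_{k>k_0}m_k\;\mathbf 1_{\mathcal G_f}\Big]. \tag{10}
$$

Each one-step density has second moment at most $C$. We record three properties of $\mathbb Q$.

First, $\mathbb E_y(d\mathbb Q/d\mathbb P_y)^2\le C^N$. By Cauchy–Schwarz, events that hold w.o.p. under $\mathbb P_y$ also hold w.o.p. under $\mathbb Q$. This covers Lemma 7 and condition (a).

Second, $\mathbb Q(\pi_k\le m_k/N^2)\le N^{-2}$, directly from the density. By (8) and (9), $|v_k|\le C\sqrt N\,m_k$. So (b) holds w.h.p., and

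$$
\mathbb Q(\mathcal G_f)\to1. \tag{11}
$$

Third, let $a_k$ be row $k$ of $S^{-1}-G$. Let $u_k$ be a unit vector in the range of $P_{k-1,N}$, determined by the earlier rows. By (8), $\sqrt N\,a_k\cdot u_k$ is conditionally Gaussian under $\mathbb P_y$, with variance at least $c$. Its absolute value has a bounded moment of order $-1/2$. By Cauchy–Schwarz, it has a bounded conditional moment of order $-1/4$ under $\mathbb Q$. Markov's inequality now gives, for any block of $T$ rows after $k_0$,

$$
\mathbb Q\Big(\prod_k(a_k\cdot u_k)^2\le(c/N)^T\Big)\le e^{-T}. \tag{12}
$$

### C.3 The drift disappears

Write $\Gamma(k,l)$, $F(k,l)$ and $M(k,l)$ for the quantities of Appendix A with $\mu_i=1/s_i$. Take $k_1<k\le l$, and put $j=l-k+1$. From the definition of $\gamma_j$,

$$
\frac{M(k,l)}{M(k-1,l)}=\frac jN\Big(1+\frac{1}{s_k^2\langle t\rangle}\Big),
$$

where $\langle t\rangle$ is the mean of the density proportional to $t^{j-1}e^{-Nt}\prod_{i<k}(1+ts_i^2)$. This density is nondecreasing on $[0,\varepsilon/g^2]$, because $k-1\ge k_1$. Hence $\langle t\rangle\ge\varepsilon/(2g^2)$, and

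$$
\frac{M(k,l)}{M(k-1,l)}\le C_\varepsilon\frac{l-k+1}N. \tag{13}
$$

A ratio of consecutive Gram determinants is the squared distance of a row from the span of the earlier rows. Appending the columns $\eta I$ can only increase this distance. Thus

$$
|P_{k-1,l}a_k|^2=\frac{\Gamma(k,l)}{\Gamma(k-1,l)}\le e^{F(k,l)-F(k-1,l)}. \tag{14}
$$

Now take $l>k_2$ and $N^{3/4}\le T\le\varepsilon N/2$, and consider the block $l-2T<k\le l-T$. Since $R=o(T)$, Lemma 7, (13) and (14) give, w.o.p. under $\mathbb Q$,

$$
\prod_k|P_{k-1,l}a_k|^2\le(C_\varepsilon T/N)^T. \tag{15}
$$

Let $u_k$ be the unit vector along $P_{k-1,l}\hat h$. If this projection vanishes, use any unit vector in the range of $P_{k-1,l}$. Imposing row $k$ removes the direction $P_{k-1,l}a_k$ from the kernel, so

$$
x(k,l)=x(k-1,l)\Big(1-\frac{(a_k\cdot u_k)^2}{|P_{k-1,l}a_k|^2}\Big).
$$

By (12), (15) and the arithmetic–geometric mean inequality, the fractions sum to at least $c_\varepsilon$ over the block. Hence

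$$
x(l-T,l)\le e^{-c_\varepsilon}\,x(l-2T,l).
$$

The allowed range contains order $\log N$ dyadic values of $T$. A union bound over these values and over $l$ shows that w.h.p. $x(l-1,l)\le N^{-c_\varepsilon}$ for all $l>k_2$. By (9),

$$
\max_{k>k_2}|b_k|=o(1)\qquad\text{w.h.p. under }\mathbb Q. \tag{16}
$$

### C.4 The determinant grows

Set $T=\lceil N^{0.9}\rceil$, and let $X$ consist of the first $N-T$ rows of $S^{-1}-G$. If $\nu_1(X)\le\epsilon$, then some row lies within $\sqrt N\epsilon$ of the span of the others. The orthogonal complement of that span meets $h^\perp$ in dimension at least $T$. Hence

$$
\mathbb P_y(\nu_1(X)\le\epsilon)\le N(N\epsilon)^T.
$$

So $\nu_1(X)\ge\exp(-N^{0.2})$ w.o.p., under both laws. Lemma 7 and (13) now give

$$
\log\Gamma(N-T,N)\ge\log M(N,N)-o(N).
$$

By (12) and the equality in (14), w.h.p. under $\mathbb Q$ the last $T$ rows multiply $\Gamma$ by at least $(c/N)^T=e^{-o(N)}$.

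Restricting the integral in (4) to $t\ge t_0:=\delta/g^4$ gives

$$
M(N,N)\prod_is_i^2\ge e^{-Nt_0}\prod_i(1+t_0s_i^2)\ge e^{N\delta^2/(2g^4)}.
$$

With $\kappa=\delta^2/(4g^4)$, we conclude that

$$
\log\Delta_N\ge\kappa N-o(N)\qquad\text{w.h.p. under }\mathbb Q. \tag{17}
$$

### C.5 Growth of the determinant forces a gain

Let $m(\omega)=\mathbb E(1+\omega\xi)_+$. This function is continuous, exceeds one for $\omega>0$, and is at least $\omega/\sqrt{2\pi}$. So there is $\tau\ge1$, depending only on $\kappa$, such that

$$
1+\omega^2\le e^{\kappa/8}m(\omega)^\tau\qquad\text{for all }\omega\ge0 .
$$

Let $\bar\pi_k$ be the conditional mean of $\pi_k$ under $\mathbb Q$. By (9),

$$
m_k\ge(1-3|b_k|)\,m(\omega_k),\qquad \bar\pi_k\le\frac{(1+|b_k|)^2(1+\omega_k^2)}{m_k}.
$$

On the event (16), it follows that $\bar\pi_k\le e^{\kappa/4}m_k^\tau$ for all $k>k_2$. For $k_0<k\le k_2$ we have $\bar\pi_k\le Cm_k\le C'm_k^\tau$, with $C'$ independent of $\varepsilon$.

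The product $\prod_{k>k_0}\pi_k/\bar\pi_k$ has mean one under $\mathbb Q$, so it is at most $N$ w.h.p. Combining this with (17) and $\log\Delta_{k_0}=o(N)$ gives

$$
\kappa N-o(N)\le\tau\sum_{k>k_0}\log m_k+\frac{\kappa N}4+C\varepsilon N .
$$

Choose $\varepsilon$ so that $C\varepsilon\le\kappa/8$. Then $\prod_{k>k_0}m_k\ge e^{\kappa N/(2\tau)}$ w.h.p. under $\mathbb Q$. Equations (10) and (11) prove the proposition with $c_*=\kappa/(3\tau)$, which does not depend on $L$. ∎

## Appendix D. GRU: proof of Theorem 5

Choose $\delta$ with $\rho_0^2>1+2\delta$ and $\alpha\rho_0^2<1-3\delta$, and take $c_*$ from Proposition 6. We may decrease $\delta'$, since this only reduces the number of fixed points counted.

**The candidate fixed points.** Let $\mathcal Y$ be the set of $y$ satisfying

$$
L^{-1}\le|y_i|\le L\ \text{ for all } i,\qquad |y|^2\le2g^2N,\qquad |q-C_h|\le\delta',\qquad |\bar s^2-\rho_0^2|\le\delta' .
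$$

On $\mathcal Y$, the function $p$ is at least $e^{-C\delta'N}$ times the $\mathcal N(0,g^2C_hI)$ density, where $C$ depends only on $g$. Under that Gaussian law, the first condition has probability $(1-\epsilon_L)^N$, with $\epsilon_L\to0$ as $L\to\infty$. Given the first condition, the others hold w.h.p. when $L$ is large, by the law of large numbers. Choosing $\delta'$ small and then $L$ large gives

$$
\int_{\mathcal Y}p(y)\,dy\ge e^{-c_*N/4}. \tag{18}
$$

**Ordering the neurons.** Fix $y\in\mathcal Y$. Then $\zeta=a_z(\beta+\sqrt q\,u)$, where $u$ is a standard Gaussian vector independent of $G$.

Partition the values of $\zeta$ into *cells*, according to the order of the coordinates and the number $f$ of negative ones. After relabeling the neurons, a cell takes the form

$$
\mathcal C=\{\zeta_1<\dots<\zeta_f<0<\zeta_{f+1}<\dots<\zeta_N\}.
$$

Call the cell *good* if $\sum_{i\le f}s_i^2\le(1-\delta)N$. Let $\mathcal C'$ be the part of $\mathcal C$ where $|u|\le2\sqrt N$. For small $\delta'$, Hoeffding's inequality and the choice of $\delta$ give

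$$
\sum_{\mathcal C\text{ good}}\mathbb P(\zeta\in\mathcal C')\ge\tfrac12. \tag{19}
$$

Proposition 6 applies in the labeling of each good cell.

**Separating the rates.** Fix a good cell and a matrix $G$ in the corresponding event $\mathcal G_f$. Define a shift $t\in\mathbb R^N$ by

$$
t_i=-\log N\quad(i\le f),\qquad t_k=\sum_{f<j\le k}\log(2H_j^2)\quad(k>f).
$$

Then $\mathcal C+t\subset\mathcal C$. Since $e^{-x}/2\le\sigma(-x)\le e^{-x}$ for $x>0$, every $\zeta\in\mathcal C+t$ satisfies the hypotheses of Lemma 4. The fixed point is therefore stable for all such $\zeta$.

Conditions (a) and (c) give $\Delta_N\le N^N$ and $\Delta_f\ge N^{-N/2}$. Hence

$$
\max_i|t_i|\le20N\log N.
$$

In the variable $u$, the shift has norm at most $\epsilon\sqrt N$, where $\epsilon=20N\log N/(a_z\sqrt q)$. For $\epsilon\le1$, it lowers the Gaussian density on $\mathcal C'$ by a factor of at most $e^{3\epsilon N}$. If $a_z\ge CN\log N$ with $C$ large, we obtain

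$$
\mathbb P(\zeta\in\mathcal C+t\mid G)\ge e^{-c_*N/4}\,\mathbb P(\zeta\in\mathcal C').
$$

Multiply by $\Delta_N\mathbf 1_{\mathcal G_f}$, take expectations, and sum over the disjoint good cells. Proposition 6 and (19) give

$$
\mathbb E_y\big[|\det A|\,\mathbf 1_{\rho(J)<1}\big]\ge\tfrac12e^{3c_*N/4}\qquad(y\in\mathcal Y).
$$

Inserting this bound and (18) into (3), the expected number of stable fixed points in $\mathcal Y$ is at least $\tfrac12e^{c_*N/2}$. ∎
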